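# Agent Behavior Prediction under Almost Exogenous Feedback: Two Behaviors versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian et al. (2014) model the agents on a platform as a Markov chain in random environments and derive generalization bounds from its mixing. Their environment, however, is the platform's feedback, which depends on the agents. We ask what a small amount of this dependence costs in a large population. Let $N$ agents respond to a public feedback whose probabilities can vary with their behaviors by a factor of at most $e^{\varepsilon}$. For $\varepsilon=0$ the population mixes in $O(\log N)$ rounds. If agents have two behaviors, we prove that this guarantee fails for every $\varepsilon>0$, except in two explicit degenerate cases. For rational transition probabilities, the worst mixing time is $N^{\Theta(\varepsilon^2)}$, and empirical risk minimization can need that many rounds. Three behaviors are different. For every $\varepsilon$, however large, we construct nondegenerate three-behavior agents that mix in $O(\log N)$ rounds under every such mechanism. Their stationary risks can be estimated at a rate independent of $N$.

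## 1 Introduction

In agent behavior prediction (ABP), a platform learns from its logs how agents react to feedback. Tian et al. (2014) describe the logs by a Markov chain in random environments (MCRE). Users arrive independently, the platform computes feedback from the user and the agents' behaviors, and the feedback selects each agent's transition matrix.

In a classical MCRE the environment is exogenous: it evolves without regard to the chain. On a platform it is endogenous. This paper measures the difference when the feedback is public and the dependence is weak.

### 1.1 Examples of Public Feedback

A search engine announces the price tier of a keyword, and each advertiser then bids high or low. A crowdsourcing site posts a demand level, and each worker decides whether to be available. An app store features a category, and each developer decides what to work on.

In each case all agents see the same announcement. It may be driven mostly by users, but the agents have some influence on it.

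### 1.2 Generalization Analysis under Public Feedback

The bounds of Tian et al., and those of Li et al. (2015) for mechanism learning, contain mixing parameters of a chain with exponentially many states. They do not determine how these parameters grow with the number $N$ of agents. With i.i.d. exogenous feedback, a coupling gives mixing time $O(\log N)$. Our question is:

> For which agents does logarithmic mixing survive every sufficiently weak dependence of the feedback on the population?

We do not assume that this dependence is continuous, since rankings and thresholds are not.

### 1.3 Related Work

The theory of MCRE, from Cogburn (1984) to Hafouta (2026), concerns exogenous environments. Fioravanti et al. (2019) study unique ergodicity of agents steered by a broadcast signal.

For $N=\infty$ our model is an iterated function system with place-dependent probabilities (Karlin 1953). Uniqueness of its stationary law is known under Dini continuity (Barnsley et al. 1988). It can fail under mere continuity (Stenflo 2001), by the majority construction of Bramson and Kalikow (1993). That construction reads past feedback off the current state, which is possible when the maps have disjoint images. Our lower bounds allow arbitrary overlaps.

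The feedback sequence is a source of the type introduced by Santha and Vazirani (1986), and the population performs a biased random walk in the spirit of Azar et al. (1996). Doron et al. (2023) analyze such walks on lossless expanders. Olesker-Taylor, Sauerwald and Sylvester (2024) prove that expanders keep their spectral gap under small local reversible reweightings. These results assume expansion. Here the issue is whether a population of agents can have it.

We borrow several ideas:

- coding against a disturbance known to the encoder (Costa 1983);
- removing a controller's memory through occupation measures (Derman and Strauch 1966);
- $p$-adic convergence of random rational affine maps (Brofferio 2006);
- expansion by shears (Margulis 1973; Gabber and Galil 1981);
- $L^2$ contraction of high frequencies by random similarities (Lindenstrauss and Varjú 2016);
- two-norm inequalities (Doeblin and Fortet 1937).

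### 1.4 Our Results

Call a behavior model *nondegenerate* if its transition matrices are invertible and have no common stationary distribution.

First, every model mixes in $O(N^{C\varepsilon^2}\log N)$ rounds under an influence of size $\varepsilon\le1$ (Theorem 3.1). A direct coupling gives only an exponent of order $\varepsilon$.

Second, we answer the question completely for two behaviors (Theorem 3.3). Logarithmic mixing survives exactly for the degenerate models. For all others, every $\varepsilon>0$ permits a mixing time larger than any power of $\log N$. For rational nondegenerate models the order $\varepsilon^2$ of the exponent is sharp.

Third, this obstruction is special to two behaviors. For every $\varepsilon$, some rational nondegenerate model with three behaviors mixes in $O(\log N)$ rounds under all mechanisms of influence $\varepsilon$ (Theorem 3.7).

The reason is geometric. Population shares move by affine maps of a line in the first case and of a plane in the second. The affine group of the line is amenable, while that of the plane is not.

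## 2 Agent Behavior Prediction with Public Feedback

### 2.1 Agent Behaviors: An Almost Exogenous Environment

Let $\mathbb B$ and $\mathbb H$ be finite behavior and feedback spaces. A *model* is a family $(M_h)_{h\in\mathbb H}$ of irreducible aperiodic stochastic matrices on $\mathbb B$, as in assumption (A.1) of Tian et al.

In round $t$ the behavior profile is $b_t\in\mathbb B^N$. An i.i.d. user $u_t$ arrives, the platform announces $h_t=\eta(u_t,b_t)$, and the agents move independently according to $M_{h_t}$. We identify the mechanism with $\kappa(h|b)=P(\eta(u,b)=h)$. Every such kernel can be realized with $u$ uniform on $[0,1]$. The transition matrix of the profile is

$$P_\kappa(b,b')=\sum_h\kappa(h|b)\prod_{i=1}^N M_h(b^i,b'^i).$$

Fix a positive probability vector $q$ on $\mathbb H$. The mechanism is *$\varepsilon$-endogenous* if

$$e^{-\varepsilon}q_h\le\kappa(h|b)\le e^{\varepsilon}q_h\qquad\text{for all }h,b.$$

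This is a quantitative version of their assumption (A.2) for public feedback. It makes $P_\kappa$ irreducible and aperiodic, with a stationary law $\pi=\pi_\kappa$. We write $P_q$ and $\pi_q$ in the exogenous case.

The mixing time is the least $t$ for which every row of $P_\kappa^t$ is within $1/4$ of $\pi$ in total variation. Let $\tau_N(\varepsilon)$ be its supremum over $\varepsilon$-endogenous mechanisms. Throughout, $N\ge2$. The constants $c,C>0$ may change between lines and, unless stated otherwise, depend only on the model and $q$.

### 2.2 Learning the Agent Behavior Model

Let $z_t=(h_t,b_t,b_{t+1})$ be stationary. For a predictor $f$ with loss $l(f,z)\in[0,1]$, put

$$err_S^T(f)=\frac1T\sum_{t=1}^Tl(f,z_t),\qquad err_\pi(f)=E\,l(f,z_1).$$

Empirical risk minimization (ERM) minimizes $err_S^T$ over a class $\mathcal F$.

**Proposition 2.1 (Paulin 2015).** *For a stationary finite Markov chain $(z_t)$ with mixing time $\tau$ and a function $g$ with values in $[0,1]$,*

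$$P\Big(\Big|\frac1T\sum_{t=1}^Tg(z_t)-Eg(z_1)\Big|\ge s\Big)\le2e^{-cTs^2/\tau},$$

*where $c$ is an absolute constant.*

The mixing time of our chain $(z_t)$ exceeds that of $(b_t)$ by at most one. So $O(\tau_N(\varepsilon)\log(2|\mathcal F|)/s^2)$ rounds suffice for ERM to reach excess risk $s$ with probability $0.9$.

For lower bounds, call $A\subseteq\mathbb B^N$ a *$\theta$-bottleneck* if, at stationarity,

$$|\pi(A)-\tfrac12|\le\theta,\qquad P\big(1_A(b_0)\ne1_A(b_1)\big)\le\theta.$$

At the mixing time $t$, we have $P(1_A(b_0)\ne1_A(b_t))\ge2\pi(A)\pi(A^c)-1/4$. Hence a bottleneck with $\theta\le1/10$ forces $t\ge1/(5\theta)$.

A bottleneck also defeats ERM. Take two constant predictors with losses $1_A(b_{t+1})$ and $3/4$. If $\theta T\to0$, the whole log lies in $A$ with probability tending to $1/2$. ERM then chooses the second predictor, whose excess risk tends to $1/4$.

## 3 Generalization Bounds for ABP with Public Feedback

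Our main results are Theorems 3.3 and 3.7. We proceed in four steps: (1) a bound for all models; (2) a general construction of bottlenecks; (3) its application to two behaviors; (4) a three-behavior model that always mixes quickly. Table 1 collects the notation.

### 3.1 Convergence Bound for Every Model

**Theorem 3.1.** *For every model and $0\le\varepsilon\le1$, we have $\tau_N(\varepsilon)\le CN^{C\varepsilon^2}\log N$.*

**Proof.** Give two populations the same exogenous feedback. Run the two copies of each agent independently until they meet, and together afterwards. Fix $h$ and $j$ with $M_h^j>0$. Each block of $j$ rounds has constant feedback $h$ with probability $q_h^j$, so a given pair is still apart at time $t$ with probability at most $Ce^{-ct}$. Thus, for $n=\lceil C\log N\rceil$,

$$\max_b\|P_q^n(b,\cdot)-\pi_q\|_{TV}\le\frac1{8N}.\tag{1}$$

Next, $\sum_hq_h^2/\kappa(h|b)\le1+(e^\varepsilon-1)^2\le e^{3\varepsilon^2}$. Iterate this along paths, and apply Cauchy–Schwarz to the paths with a given endpoint. We get

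$$\sum_yP_q^n(b,y)^2/P_\kappa^n(b,y)\le R:=e^{3\varepsilon^2n}.$$

By Markov's inequality, $P_\kappa^n(b,y)\ge P_q^n(b,y)/(8R)$ outside a set of $P_q^n(b,\cdot)$-measure $1/8$. With (1), any two rows of $P_\kappa^n$ have common mass at least $1/(16R)$. The mixing time is therefore $O(nR)$. ∎

### 3.2 Constructing a Bottleneck

Let $\mathbb B=\{0,1\}$, and let $x_t$ be the fraction of agents playing $1$. Given the past and $h_t=h$, the mean of $x_{t+1}$ is $\phi_h(x_t)$, where

$$\phi_h(x)=\lambda_hx+v_h,\qquad\lambda_h=\det M_h\in(-1,1),\qquad v_h=M_h(0,1)>0.$$

Assume the model is nondegenerate. For a feedback word $w$, let $\phi_w$ apply its letters in order, and write $\phi_w(x)=\Lambda(w)(x+Z(w))$. Then $\Lambda(w)$ is the product of the slopes, and

$$Z(ww')=Z(w)+Z(w')/\Lambda(w).$$

Put $\Delta_{hh'}=Z(hh')-Z(h'h)$. Swapping two adjacent letters has the effect

$$Z(whh'w')-Z(wh'hw')=\Delta_{hh'}/\Lambda(w).\tag{2}$$

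We have $\Delta_{hh'}=0$ exactly when $\phi_h$ and $\phi_{h'}$ have the same fixed point. By nondegeneracy we can fix one nonzero value $\Delta=\Delta_{hh'}$.

By Hoeffding's inequality, each round adds noise at most $N^{-1/3}$, except with probability $2e^{-2N^{1/3}}$. The maps contract. So for large $N$ and any feedback rule, with probability at least $1-1/N$,

$$|x_t-\phi_{h_0\cdots h_{t-1}}(x_0)|\le N^{-1/4}\qquad\text{for all }t\le2N.\tag{3}$$

In general $x_t$ does not reveal the past feedback. We look instead for labels that are random when created and remain readable afterwards.

**Definition.** Fix $0<\varepsilon\le1$. A *register* with parameters $(m,W,L,\gamma,\delta)$, where $W\le N$, consists of the following.

1. A *base law* $Q$ on $\mathbb H^W$, whose conditional next-letter probabilities are within a factor $e^{\varepsilon/2}$ of $q$.
2. For each $x\in\mathbb R$, stopping times $0=t_0\le\dots\le t_m\le W$ and *labels* $\sigma_1,\dots,\sigma_m$ in a countable set. The label $\sigma_k$ is determined by $x$ and the first $t_k$ letters. Write $\alpha_k$ for its conditional law under $Q$, given the first $t_{k-1}$ letters.
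3. For each $y\in\mathbb R$, a list $\mathcal L(y)$ of at most $L$ label sequences.

Labels and lists may use a shared independent random seed, on which $\alpha_k$ is also conditioned. We require the following for all $x$ and all $t\in[W,2W)$. Let $w$ be the first $t$ letters of two consecutive independent samples of $Q$. With probability at least $1-\delta$, every $y$ with $|y-\phi_w(x)|\le N^{-1/4}$ has some $\hat\sigma\in\mathcal L(y)$ satisfying

$$\sum_{k=1}^m\big(1\{\hat\sigma_k=\sigma_k\}-\alpha_k(\hat\sigma_k)\big)\ge\gamma m.\tag{4}$$

**Lemma 3.2.** *For large $N$, a register yields an $\varepsilon$-endogenous mechanism with a $\theta$-bottleneck, where*

$$\theta\le C\big(\delta+N^{-1}+\sqrt L\,e^{-c\varepsilon^2\gamma^2m}\log N\big).$$

The proof has three steps. We plant a random key in the labels, repeat the planting periodically, and then remove the controller's memory.

**Proof.** *Step 1.* A *key* consists of a seed and independent uniform signs $\zeta_k(\sigma)$, one for each $k$ and each possible label. Put $a=\varepsilon/20$. In a window of $W$ rounds starting at fraction $x$, draw the feedback from

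$$Q(w)\prod_{k=1}^m\Big(1+a\Big[\zeta_k(\sigma_k)-\sum_\sigma\alpha_k(\sigma)\zeta_k(\sigma)\Big]\Big).\tag{5}$$

Factor $k$ lies in $[1-2a,1+2a]$, is known at time $t_k$, and has conditional mean one at time $t_{k-1}$. So (5) is a probability law. In any one round, the conditional expectation of at most one factor changes. The next-letter probabilities therefore differ from those of $Q$ by a factor of at most $(1+2a)/(1-2a)\le e^{\varepsilon/2}$.

Say that the key *accepts* $y$ if some $\hat\sigma\in\mathcal L(y)$ has $\sum_k\zeta_k(\hat\sigma_k)\ge a\gamma m/2$. By Hoeffding's inequality, a random key accepts a fixed $y$ with probability at most $\beta=Le^{-a^2\gamma^2m/8}$. We may assume $\beta\le1$.

*Step 2.* Draw $J=\lceil\beta^{-1/2}\rceil$ independent keys. Let $A$ be the set of profiles whose fraction is accepted by some key. Then $E\,\pi_q(A)\le2\sqrt\beta$.

A *cycle* consists of $n$ exogenous rounds, with $n$ as in (1), followed by $J$ windows that use the keys in order. For any keys and any start, the first window begins within $1/N$ of $\pi_q$ in total variation. At that cost, suppose it begins exactly from $\pi_q$.

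Every factor in (5) averages to one over its own signs. Hence, averaged over the signs, the feedback windows are independent samples of $Q$. Given the seeds and the entire trajectory, the sign families $\zeta_k$ are independent, and Bayes' rule gives

$$E[\zeta_k(\sigma)\mid\text{seeds, trajectory}]=a\big(1\{\sigma=\sigma_k\}-\alpha_k(\sigma)\big).$$

Fix a round in window $j+1$. By (3) and (4), except with probability $\delta+1/N$, some listed sequence has conditional expected score at least $a\gamma m$ under key $j$. This sequence can be chosen from the seeds and trajectory alone. By Hoeffding's inequality, key $j$ then accepts the current fraction except with probability $\beta$.

Now repeat the cycle with the same keys, starting from a law invariant under one cycle. Let $\mu(b,h)$ be the law of $(b_t,h_t)$ averaged over a cycle, with marginal $\mu(b)$. The exogenous rounds and the first window occupy a fraction at most $(n+1)/J$ of the cycle. Averaging over keys, we find a choice with

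$$\theta:=\pi_q(A)+\mu(A^c)\le C\big(\delta+N^{-1}+\sqrt\beta\log N\big).$$

*Step 3.* Define

$$\kappa(h|b)=\frac{\mu(b,h)+\pi_q(b)q_h}{\mu(b)+\pi_q(b)}.$$

This is an average of rules within a factor $e^\varepsilon$ of $q$, so it is $\varepsilon$-endogenous. By periodicity, one step from $\mu(b,h)$ produces the marginal $\mu$ again. Hence $\pi_\kappa=(\mu+\pi_q)/2$. The stationary law of $(b_0,b_1)$ is an equal mixture of a law with both marginals $\mu$ and a law with both marginals $\pi_q$. So $A$ is a $\theta$-bottleneck. ∎

### 3.3 Lower Bounds for Two Behaviors

**Theorem 3.3 (Two Behaviors).** *Let $|\mathbb B|=2$.*

*(a) If the model is degenerate, then $\tau_N(\varepsilon)=O(\log N)$ for all sufficiently small $\varepsilon$.*

*(b) If it is nondegenerate, then for every $\varepsilon>0$ and all large $N$, some $\varepsilon$-endogenous mechanism has a $\theta$-bottleneck with*

$$\theta\le\exp\big(-(\log N)^{1/(4|\mathbb H|+6)}\big).$$

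*(c) If, in addition, the matrices are rational and $\varepsilon\le1$, one can take $\theta\le N^{-c\varepsilon^2}$. Consequently, with $c,C$ independent of $\varepsilon$,*

$$N^{c\varepsilon^2}\le\tau_N(\varepsilon)\le N^{C\varepsilon^2}\qquad\text{for all }N\ge N(\varepsilon).$$

**Proof of (a).** If some $\lambda_h=0$, the rows of $M_h$ are equal. All rows of $P_\kappa$ then share mass $e^{-\varepsilon}q_h$, and the mixing time is $O(1)$.

Otherwise the matrices share a positive stationary law $\nu$. Put $\lambda=\max_h|\lambda_h|$. On densities in $L^2(\nu^{\otimes N})$, the chain $P_q$ contracts mean-zero functions by $\lambda$. The operator of $P_\kappa$ differs from it by at most $e^\varepsilon-1$ in norm and preserves means. For small $\varepsilon$ it therefore also contracts mean-zero functions, uniformly in $N$. After $n=\lceil C\log N\rceil$ rounds, any start has density at most $e^{\varepsilon n}(1+C\lambda^n)^N\le N^C$. Another $O(\log N)$ rounds suffice. ∎

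For the other parts we construct registers. In the rational case the labels are $p$-adic digits.

**Lemma 3.4.** *For large $N$, a rational nondegenerate model has a register with $Q=q^{\otimes W}$, $m\ge c\log N$, $L\le(\log N)^C$, $\gamma\ge c$ and $\delta\le2e^{-cm}$.*

**Proof.** Let $\operatorname{ord}_p$ denote the $p$-adic valuation. For each $h$,

$$\sum_p\operatorname{ord}_p(1/\lambda_h)\log p=\log|1/\lambda_h|>0.$$

So some prime $p$ has $g:=\sum_hq_h\operatorname{ord}_p(1/\lambda_h)>0$.

Take i.i.d. letters with law $q$, and write $\Lambda_t,Z_t$ for the values on the first $t$ letters. Then $V_t=\operatorname{ord}_p(1/\Lambda_t)$ is a random walk with drift $g$. Let $C_0\ge1$ bound the absolute valuations of $\Delta$ and of all $\lambda_h$ and $v_h/\lambda_h$. Then

$$\operatorname{ord}_p(Z_{t+1}-Z_t)\ge V_t-C_0.\tag{6}$$

Let $G\ge4C_0$ be an even constant, chosen below. Let $t_k$ be the first time that $V_t\ge kG$, and put $W=\lceil2mG/g\rceil$. Then $t_m\le W$ except with probability $e^{-cm}$.

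*Labels.* Let $D$ be a common denominator of all $1/\lambda_h$ and $v_h/\lambda_h$. Round $x$ down to a multiple $x^\circ$ of $D^{-2W}$, and put $Y_t=x^\circ+Z_t$. For $t\le2W$, this is a multiple of $D^{-2W}$. Let $\sigma_k$ be the class of $Y_{t_k}$, where two rationals are equivalent if their difference has valuation at least $kG-G/2$. If $t_k>W$, stop at $W$ and use a blank label.

Let $h,h'$ be the letters defining $\Delta$, and put $c_0=q_hq_{h'}$. After $t_{k-1}$, each of the words $hh'$ and $h'h$ comes next with probability $c_0$. Swapping them leaves $t_k$ unchanged. By (2), it changes $Y_{t_k}$ by a number of valuation less than $(k-1)G+2C_0\le kG-G/2$, so it changes the class. Thus $\alpha_k(\sigma)\le1-c_0$ for every nonblank $\sigma$.

*Lists.* Try each of the at most $(2W+1)^{|\mathbb H|}$ slopes $\Lambda$ of words of length at most $2W$. For each multiple of $D^{-2W}$ within $2D^{-2W}$ of $y/\Lambda$, list its sequence of $m$ classes. Take $m=\lfloor c\log N\rfloor$ with $c$ small. Then $N^{-1/4}/|\Lambda|\le D^{-2W}$ for all these slopes, so the class sequence $\hat\sigma$ of the true $Y_t$ is listed.

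*Persistence.* Suppose $t_m\le W$. By (6), $\hat\sigma_k=\sigma_k$ unless $V_s<kG-G/4$ for some $s\ge t_k$. Call such an index $k$ *spoiled*. Define

$$R_j=\Big(jG-\min_{t_j\le s<t_{j+1}}V_s\Big)_+,$$

where for $j=m$ the minimum is over all $s\ge t_m$. Stretch $j$ spoils $k\le j$ only if $R_j>(j-k)G+G/4$. So at most $(4/G)\sum_{j=1}^mR_j$ indices are spoiled.

For some $c_1>0$ independent of $G$, the process $e^{-c_1V_t}$ is a supermartingale. Given the past at $t_j$, we therefore have $P(R_j>r)\le e^{-c_1r}$ and $Ee^{c_1R_j/2}\le2$. It follows that

$$P\Big(\sum_jR_j\ge4m/c_1\Big)\le2^me^{-2m}\le e^{-m}.$$

Choose $G\ge64/(c_0c_1)$. Outside the exceptional events, at most $c_0m/4$ indices are spoiled. Each contributes at least $-1$ to (4), and every other index contributes at least $c_0$. So (4) holds with $\gamma=c_0/2$. ∎

Lemmas 3.2 and 3.4, together with Theorem 3.1, prove part (c).

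For real entries we replace digits by phases. We may assume $\varepsilon\le1$, and for the rest of this subsection constants may depend on $\varepsilon$. Choose a rational probability vector $q'$ within a factor $e^{\varepsilon/4}$ of $q$, and a positive integer $n_*$ with $n_*q'$ integral. For $a\in\mathbb Z^{\mathbb H}$, let $|a|$ be the maximum norm and $\lambda^a=\prod_h\lambda_h^{a_h}$. Define

$$e(\xi,a)=\max_{h,h'}\operatorname{dist}\big(\xi\Delta_{hh'}/\lambda^a,\ \mathbb Z\big).$$

The next lemma finds a frequency that detects a swap made now and ignores swaps made during a long later period.

**Lemma 3.5.** *Fix $C_1$. For large $m$ there are a real $\xi$ and a multiple $\ell\ge m^2$ of $n_*$, with $m\ell+\log|\xi|\le Cm^{4|\mathbb H|+4}$, such that $e(\xi,0)\ge1/4$ and*

$$e(\xi,a)\le e^{-m}\quad\text{whenever }|a-tq'|\le C_1m\text{ for some }t\in[\ell,2m\ell].\tag{7}$$

**Proof.** Apply Dirichlet's simultaneous approximation theorem to the numbers $\Delta_{hh'}/(\Delta\lambda^a)$ with $|a|\le m^4$. It gives an integer $1\le j\le\exp(Cm^{4|\mathbb H|+4})$ such that $\xi_0=j/\Delta$ satisfies

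$$e(\xi_0,a)\le e^{-m^4}\qquad\text{for }|a|\le m^4.\tag{8}$$

Since $0<|\lambda^{n_*q'}|<1$, some positive multiple $s_0\le Cm^{4|\mathbb H|+4}$ of $n_*$ has $|j\lambda^{s_0q'}|\in[c,1/2]$. Put $a_0=-s_0q'$, so that $e(\xi_0,a_0)\ge c$.

Suppose we have $(a_i,s_i)$ with $e_i:=e(\xi_0,a_i)>0$ and $s_i\ge5m^3$. Try

$$\xi=\lceil1/(4e_i)\rceil\,\xi_0/\lambda^{a_i},$$

with $\ell$ the largest multiple of $n_*$ not exceeding $s_i/(4m)$. Then $\ell\ge s_i/(5m)\ge m^2$. Also $e(\xi,0)\ge1/4$, because $\lceil1/(4e_i)\rceil e_i\in[1/4,1/2]$.

If (7) fails at $(a,t)$, put $a_{i+1}=a_i+a$ and $s_{i+1}=s_i-t$. Then

$$e_{i+1}\ge e^{-m}e_i,\qquad s_i/2\le s_{i+1}\le\big(1-\tfrac1{5m}\big)s_i.$$

There can be at most $5m\log s_0+1\le m^2$ such steps. Throughout, therefore, $e_i\ge ce^{-m^3}$ and $|a_i+s_iq'|\le C_1m^3$. Reaching $s_i<5m^3$ would give $|a_i|\le m^4$, contradicting (8). So some trial succeeds. The size bound follows from those on $j$, $e_i$, $a_i$ and $s_i$. ∎

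**Lemma 3.6.** *For large $N$, every nondegenerate model has a register with $m=\lfloor(\log N)^{1/(4|\mathbb H|+5)}\rfloor$, $L\le m^C$, $\gamma\ge c$ and $\delta\le e^{-cm}$.*

**Proof.** *Completing words.* The *deviation* of a word of length $t$ is its vector of letter counts minus $tq'$. Fix a word $w^\circ$ of length $n_*$ and deviation zero. Translate the coordinate so that $\phi_{w^\circ}$ fixes $0$. This preserves all $\lambda_h$ and $\Delta_{hh'}$, and appending $w^\circ$ now leaves $Z$ unchanged.

Let $w$ have length $t$ and deviation of norm at most $m$. Let $t^+$ be the least multiple of $n_*$ that is at least $t+m/\min_hq'_h$. Append letters in a fixed order to obtain a word $w^+$ with counts $t^+q'$, and put $Y(w)=x+Z(w^+)$. Then $Y(w)-\phi_w(x)/\Lambda(w)$ depends only on the counts of $w$.

Suppose $w$ and $wh$ both have deviation of norm at most $m$. After appending $w^\circ$ to $w^+$ if necessary, the words $w^+$ and $(wh)^+$ have equal counts. Both consist of $w$ followed by $O(m)$ letters. They therefore differ by $O(m^2)$ adjacent swaps, each made after a prefix whose counts are within $C_1m$ of $tq'$, for a constant $C_1$. Take $\xi,\ell$ from Lemma 3.5 for this $C_1$, and set $W=m\ell$ and $t_k=k\ell$.

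*Base law.* Let $d_t$ be the deviation after $t$ letters. Draw the next letter from $q'$, after moving a small fixed mass from a largest coordinate of $d_t$ to a smallest one. Choose this mass so that the rule stays within a factor $e^{\varepsilon/2}$ of $q$.

The coordinates of $d_t$ sum to zero, so $E[\|d_{t+1}\|_2^2\mid d_t]\le\|d_t\|_2^2-c\|d_t\|_2+2$. The steps are bounded. Hence $F(d)=e^{c'\|d\|_2}$ satisfies, for small $c'$,

$$E[F(d_{t+1})\mid d_t]\le(1-c)F(d_t)+C.\tag{9}$$

In particular $EF(d_t)\le C$. Deviations add across windows, so $|d_t|\le m$ throughout two consecutive windows except with probability $CWe^{-cm}$.

If $|d_{(k-1)\ell}|\le m$, then $d_{k\ell}=0$ with conditional probability at least $c$. Indeed, fix a large constant $r$. By (9) and $\ell\ge m^2$, for large $m$ we have $|d_{k\ell-r}|\le C$ with probability at least $1/2$, where $C$ does not depend on $r$. The vector $rq'-d_{k\ell-r}$ is then nonnegative and integral, and any word with these counts returns the deviation to zero.

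Call $k$ *aligned* if $d_{(k-1)\ell}=0$. By Azuma's inequality, at least $cm$ indices are aligned, except with probability $CWe^{-cm}$.

*Labels.* Write $Y_t$ for the value of $Y$ on the first $t$ letters, and put $\xi_k=\xi\lambda^{(k-1)\ell q'}$ for $1\le k\le m$. The seed consists of independent uniform $U_k\in\mathbb R/\mathbb Z$. Divide the circle into eight equal arcs, and let $\sigma_k$ be the arc containing $\xi_kY_{k\ell}+U_k$. Use a blank label if $k$ is not aligned or $|d_{k\ell}|>m$.

Let $k$ be aligned, and let $h,h'$ attain $e(\xi,0)$. Block $k$ begins with each of $hh'$ and $h'h$ with probability at least some $c_0>0$, and the law of the continuation is the same in both cases. By (2), the two phases differ by at least $1/4$ whenever the labels are nonblank. So $\alpha_k(\sigma)\le1-c_0$ for every arc $\sigma$.

*Lists.* Try all count vectors of words of length less than $2W$ with deviation of norm at most $m$. For each, estimate $Y_t$ by using $y$ in place of $\phi_w(x)$, and list the resulting arcs. With the correct counts, the error in each phase is at most

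$$|\xi|N^{-1/4}/|\Lambda(w)|\le\exp(Cm^{4|\mathbb H|+4})N^{-1/4}\le\tfrac12e^{-m/2}.$$

*Persistence.* Suppose all deviations have norm at most $m$. By (2), (7) and the count of swaps above,

$$\operatorname{dist}\big(\xi_k(Y_t-Y_{k\ell}),\mathbb Z\big)\le CWm^2e^{-m}\le\tfrac12e^{-m/2}\qquad(k\ell\le t<2W).$$

Except with probability $16me^{-m/2}$, no phase $\xi_kY_{k\ell}+U_k$ is within $e^{-m/2}$ of an arc endpoint. Every aligned label is then read correctly and contributes at least $c_0$ to (4). Every other index contributes zero, since its label is blank with conditional probability one. Finally $W\le m^C$, which gives the stated $L$ and $\delta$. ∎

Since $\log N\le m^C$, Lemmas 3.2 and 3.6 give $\theta\le e^{-cm}$. This proves part (b) and completes the proof of Theorem 3.3.

### 3.4 A Bound for Three Behaviors, Uniform over Mechanisms

**Theorem 3.7 (Three Behaviors).** *For every $\varepsilon>0$ there are a nondegenerate model with $|\mathbb B|=3$, whose transition probabilities are rational and at least $1/6$, and a constant $C$ with the following properties. For uniform $q$ and every $N\ge2$,*

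$$\tau_N(\varepsilon)\le C\log N.$$

*Moreover, for every $\varepsilon$-endogenous mechanism and every predictor $f$, a stationary log satisfies*

$$E\big(err_S^T(f)-err_\pi(f)\big)^2\le C/T.$$

Identify a point $x$ of the triangle $\Omega=\{x_1,x_2\ge0,\ x_1+x_2\le1\}$ with the law $\nu_x=(1-x_1-x_2,x_1,x_2)$. An affine map $\phi_h:\Omega\to\Omega$ defines a stochastic matrix through $\nu_xM_h=\nu_{\phi_h(x)}$.

Let $1/\lambda\ge100$ be an integer, $p$ a prime, and $K\ge16$ a multiple of $8$. A feedback is a triple $h=(a,a',v)$ with $a,a'\in\{0,\dots,p-1\}$ and $v\in K^{-1}\mathbb Z^2\cap[\frac14,\frac38)^2$. Set

$$\phi_h(x)=\lambda Ax+v,\qquad A^{\mathsf T}=U_aL_{a'},\qquad U_a=\begin{pmatrix}1&a/p\\0&1\end{pmatrix},\quad L_{a'}=\begin{pmatrix}1&0\\a'/p&1\end{pmatrix}.$$

Both $A$ and $A^{\mathsf T}$ have norm at most $4$ for the maximum norm, so all transition probabilities are at least $1/6$. The maps are invertible, and changing $v$ changes the fixed point. The model is thus nondegenerate.

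The theorem rests on two lemmas, one for population shares and one for $N$ agents. Let $\mathcal T$ push densities on $\Omega$ forward by a uniformly random $\phi_h$.

**Lemma 3.8.** *For every $\rho\in(0,1)$ and all sufficiently small $\lambda$, one can choose $p$ and $K$ so that*

$$\|\mathcal T^2f\|_2\le16\Big|\int f\Big|+\rho\|f\|_2\qquad\text{for all }f\in L^2(\Omega).\tag{10}$$

**Proof.** We first bound the shears on $\ell^2(\mathbb Q^2\setminus\{0\})$. Put $\mathsf UG(n)=E_aG(U_an)$ and $\mathsf LG(n)=E_aG(L_an)$. Let $S=\{n:\operatorname{ord}_pn_1\ge\operatorname{ord}_pn_2\}$.

The map $U_a$ adds $a/p$ to $n_1/n_2$, so the $p$ sets $U_aS$ are disjoint. Jensen's inequality gives $\|1_S\mathsf U\|\le p^{-1/2}$. Likewise the sets $L_a^{-1}S^c$ are disjoint, so $\|\mathsf L1_{S^c}\|\le p^{-1/2}$. Inserting $1_S+1_{S^c}$ between the two operators yields

$$\|\mathsf{LU}\|\le2p^{-1/2},\qquad\text{where }\mathsf{LU}G(n)=E_AG(A^{\mathsf T}n).\tag{11}$$

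Now take Fourier transforms on $\mathbb R^2$. Let $\chi(\xi)=E_ve^{-2\pi i\xi\cdot v}$ and $\mathcal Ag(\xi)=E_Ag(\lambda A^{\mathsf T}\xi)$. Then $\|\mathcal A\|\le1/\lambda$ and

$$\widehat{\mathcal T^2f}=\chi\,\mathcal A(\chi g),\qquad g=\mathcal A\hat f.$$

Summing a geometric series gives $|\chi(\xi)|\le\prod_{i=1}^2\min\{1,4/\operatorname{dist}(\xi_i,K\mathbb Z)\}$.

Take $r\ge4$ and $K>2rp^2/\lambda$. The boxes $B_n=Kn+[-r,r]^2$, for $n\in\mathbb Z^2$, are disjoint. Restrict both factors $\chi$ to their union. This changes the transform by at most $8\lambda^{-2}r^{-1}\|f\|_2$ in $L^2$.

Suppose $\xi\in B_n$ and $\lambda A^{\mathsf T}\xi\in B_{n'}$. Then $|\lambda A^{\mathsf T}n-n'|\le2r/K<\lambda/p^2$. Both vectors lie in $(\lambda/p^2)\mathbb Z^2$, so $n'=\lambda A^{\mathsf T}n$.

Put $G(n)=\|g\|_{L^2(B_n)}$ on $\mathbb Z^2\setminus\{0\}$, and $G=0$ on the rest of $\mathbb Q^2\setminus\{0\}$. For $n\ne0$, the restricted expression has norm at most $\lambda^{-1}E_AG(\lambda A^{\mathsf T}n)$ on $B_n$. Multiplication by $\lambda$ permutes $\mathbb Q^2\setminus\{0\}$. By (11), these boxes together contribute at most $2\lambda^{-2}p^{-1/2}\|f\|_2$.

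On $B_0$ we have $|\chi|\le\chi_*:=\prod_i\min\{1,4/|\xi_i|\}$, and $\|\chi_*\|_2=16$. Since $f$ is supported in $\Omega$,

$$|g(\lambda A^{\mathsf T}\xi)|\le\Big|\int f\Big|+\min\{2,C\lambda^2|\xi|\}\,\|f\|_1$$

with an absolute constant $C$, and $\|f\|_1\le\|f\|_2$. By dominated convergence, $B_0$ contributes at most $16|\int f|+o(1)\|f\|_2$ as $\lambda\to0$, uniformly in $p,r,K$.

Choose $\lambda$ small, then $p$ and $r$ large, and finally $K$. ∎

For $N$ agents, attach to the profile an auxiliary point that follows $X_{t+1}=\phi_{h_t}(X_t)$. The pair $(X_t,b_t)$ is a Markov chain. Let $\mathcal T_\kappa$ be its action on densities with respect to the measure $dx\,\nu_x^{\otimes N}(b)$, which has total mass $1/2$.

**Lemma 3.9.** *For every $\rho\in(0,1)$ one can choose $\lambda,p,K$ so that (10) holds for $\mathcal T_q$ on this larger space, for every $N$.*

**Proof.** Write $f=\bar f+f^\perp$, where $\bar f(x)$ is the mean of $f(x,\cdot)$ under $\nu_x^{\otimes N}$. Since $\nu_xM_h=\nu_{\phi_h(x)}$, we have $\mathcal T_q\bar f=\mathcal T\bar f$.

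Feedback $h$ sends the fiber over $x$ to the fiber over $y=\phi_h(x)$. Apart from the Jacobian, it acts by conditional expectation given the new profile. For one agent, the adjoint of this map is $\psi\mapsto M_h\psi$.

If $\psi$ has mean zero and norm one in $L^2(\nu_y)$, then $|\psi|\le\sqrt6$. Every row of $M_h$ is within $16\lambda$ of $\nu_y$ in $\ell^1$, so $|M_h\psi|\le40\lambda$. Thus the one-agent map has norm at most $40\lambda<1$ on mean-zero functions. Singular values multiply under tensor products, so the same bound holds for $N$ agents. This is the tensorization of maximal correlation (Witsenhausen 1975).

Let $F(x)$ be the fiber norm of $f^\perp$. By the triangle inequality, the fiber norm of $\mathcal T_q^2f^\perp$ is at most $(40\lambda)^2\mathcal T^2F$. Use Lemma 3.8 with $\rho/2$. It gives $\|\mathcal T_q^2f^\perp\|_2\le17(40\lambda)^2\|f\|_2$, which is at most $(\rho/2)\|f\|_2$ for small $\lambda$. Adding the bound for $\bar f$ finishes the proof. ∎

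**Proof of Theorem 3.7.** Put $\Gamma=e^{2\varepsilon}$ and apply Lemma 3.9 with $\rho=1/(128\Gamma^2)$. Constants may now depend on $\varepsilon$. As positive operators,

$$\Gamma^{-1}\mathcal T_q^2\le\mathcal T_\kappa^2\le\Gamma\,\mathcal T_q^2.$$

Let $\int f=0$. Applying the upper comparison to $|f|$ gives

$$\|\mathcal T_\kappa^2f\|_2\le16\Gamma\|f\|_1+\Gamma\rho\|f\|_2.$$

The positive operator $\mathcal T_\kappa^2-\Gamma^{-1}\mathcal T_q^2$ multiplies integrals by $1-\Gamma^{-1}$. Hence

$$\|\mathcal T_\kappa^2f\|_1\le(1-\Gamma^{-1})\|f\|_1+\rho\|f\|_2.$$

For the norm $\|f\|_*=\|f\|_1+\|f\|_2/(32\Gamma^2)$, these two inequalities give

$$\|\mathcal T_\kappa^2f\|_*\le\Big(1-\frac1{2\Gamma}\Big)\|f\|_*.\tag{12}$$

Start from any profile, with $X_0$ uniform on $\Omega$. Given an exogenous feedback word of length $n$, the density of $X_n$ is at most $2\lambda^{-2n}$. The agents are independent, and each has a law $\nu_y$ with $|y-X_n|\le(4\lambda)^n$. Passing to $\kappa$ multiplies path probabilities by at most $e^{\varepsilon n}$. So for $n=\lceil C\log N\rceil$, the density of $(X_n,b_n)$ is at most

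$$2e^{\varepsilon n}\lambda^{-2n}\big(1+12(4\lambda)^n\big)^N\le N^{C}.$$

Apply (12) to the difference of two such densities. After $O(\log N)$ further rounds the two laws are within $1/4$ in total variation. This proves the mixing bound.

By (12), there is a unique invariant probability density $f_*$ in $L^2$. Lemma 3.9 and the upper comparison give $\|f_*\|_2\le32\Gamma$. Weight the stationary chain by the centered loss at time $0$. The resulting signed law of $(X_1,b_1)$ has mass zero, and its density is bounded in absolute value by $f_*$. By (12), the covariance of the losses at times $0$ and $t$ is at most $Ce^{-ct}$ in absolute value, uniformly in $N$. Summing the covariances gives the bound $C/T$. ∎

**Remark.** The shears are essential. If every $A$ is replaced by the identity, merging behaviors $0$ and $2$ produces a rational nondegenerate two-behavior model. Theorem 3.3 then gives polynomially slow mixing for every $\varepsilon>0$, however small $\lambda$ is and however fine the grid.

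## 4 Conclusion and Future Work

For nondegenerate agents with two behaviors, an arbitrarily weak influence on public feedback can destroy the logarithmic guarantee of the exogenous model. With three behaviors, the guarantee can withstand an influence of any prescribed size.

Two questions remain open. For irrational two-behavior models, our lower bound is superpolylogarithmic while the upper bound is polynomial, and we do not know the true order. For three behaviors, Theorem 3.7 is a construction with a large feedback space. We do not know whether such stability holds on an open set of models.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\mathbb B,\mathbb H,N$ | Behavior space, feedback space, number of agents |
| $M_h,\phi_h$ | One agent's transition matrix and its action on population shares |
| $q,\kappa,\varepsilon$ | Exogenous feedback law, mechanism, size of the influence |
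| $\tau_N(\varepsilon),\theta$ | Worst mixing time, bottleneck parameter |
| $\Lambda,Z,\Delta_{hh'}$ | Slope of a word, its normalized shift, effect of a swap |
| $m,W,L,\gamma,\delta$ | Number of labels, window length, list size, margin, failure probability |
| $\mathcal T,\mathcal T_\kappa$ | Operators on densities of $X_t$ and of $(X_t,b_t)$ |

## References

- Azar, Y.; Broder, A.; Karlin, A.; Linial, N.; and Phillips, S. 1996. Biased random walks. *Combinatorica* 16.
- Barnsley, M.; Demko, S.; Elton, J.; and Geronimo, J. 1988. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré Probab. Statist.* 24.
- Bramson, M., and Kalikow, S. 1993. Nonuniqueness in $g$-functions. *Israel J. Math.* 84.
- Brofferio, S. 2006. The Poisson boundary of random rational affinities. *Ann. Inst. Fourier* 56.
- Cogburn, R. 1984. The ergodic theory of Markov chains in random environments. *Z. Wahrsch. Verw. Gebiete* 66.
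- Costa, M. 1983. Writing on dirty paper. *IEEE Trans. Inform. Theory* 29.
- Derman, C., and Strauch, R. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37.
- Doeblin, W., and Fortet, R. 1937. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65.
- Doron, D.; Moshkovitz, D.; Oh, J.; and Zuckerman, D. 2023. Almost Chor–Goldreich sources and adversarial random walks. In *STOC*.
- Fioravanti, A.; Mareček, J.; Shorten, R.; Souza, M.; and Wirth, F. 2019. On the ergodic control of ensembles. *Automatica* 108.
- Gabber, O., and Galil, Z. 1981. Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* 22.
- Hafouta, Y. 2026. Effective geometric ergodicity for Markov chains in random environment. arXiv:2601.00467.
- Karlin, S. 1953. Some random walks arising in learning models I. *Pacific J. Math.* 3.
- Li, H., et al. 2015. Generalization analysis for game-theoretic machine learning. In *AAAI*. arXiv:1410.3341.
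- Lindenstrauss, E., and Varjú, P. 2016. Random walks in the group of Euclidean isometries and self-similar measures. *Duke Math. J.* 165.
- Margulis, G. 1973. Explicit constructions of concentrators. *Problemy Peredachi Informatsii* 9.
- Olesker-Taylor, S.; Sauerwald, T.; and Sylvester, J. 2024. Time-biased random walks and robustness of expanders. arXiv:2412.13109.
- Paulin, D. 2015. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- Santha, M., and Vazirani, U. 1986. Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* 33.
- Stenflo, Ö. 2001. A note on a theorem of Karlin. *Statist. Probab. Lett.* 54.
- Tian, F.; Li, H.; Chen, W.; Qin, T.; Chen, E.; and Liu, T.-Y. 2014. Agent behavior prediction and its generalization analysis. In *AAAI*.
- Witsenhausen, H. 1975. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
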